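# Chirp and Antenna Counts for On-Grid MIMO-FMCW Radar with Range Migration: Lower Bounds and a Near-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform recovery guarantees for compressive MIMO-FMCW radar ask for order $K^2\log G$ chirps and $K^2\log^2G$ virtual channels, for $K$ targets per range bin and Doppler and angular grids of size $G$. They rest on a separable signal model, which is accurate only while $G$ is well below the ratio $Q$ of carrier frequency to bandwidth. We keep the range migration that this model drops, and study stable recovery of every on-grid scene with $K$ targets in total. We assume $Q\ge8$ and grid spacings of $L\in[1,3/2]$ Rayleigh cells.

At any fixed noise amplification and for $G\ge 2K$, every design and decoder needs order $K\log\min(Q,G/K)$ chirps and as many virtual channels. Conversely, suppose that $L>1$ is fixed, the velocities are unambiguous, and the migration is at most about the range swath. We then construct a design for which $l_1$ minimization succeeds with $O(K\log^3Q)$ chirps and virtual channels, with no dependence on $G$. For fixed $Q$, the optimal counts in this setting are therefore $\Theta(K)$ chirps and $\Theta(\sqrt K)$ physical antennas. When many slots are available, uniformly random chirps need order $K\log K$.

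**Index Terms.** Compressive sensing, FMCW radar, lower bounds, MIMO radar, range migration.

## I. Introduction

A frequency-modulated continuous wave (FMCW) radar with a multiple-input multiple-output (MIMO) array measures range within a chirp, velocity across chirps, and angle across antenna pairs. Samples within a chirp are cheap, but each chirp occupies air time and each antenna needs hardware. The main costs are thus the number $P$ of chirps in a coherent processing interval (CPI) and the numbers $N_T$, $N_R$ of transmitters and receivers.

Rai, Singh and Chattopadhyay [1] lower these costs by drawing chirp times and antenna positions at random. For grids of $G_D$ velocities and $G_\theta$ angles, their uniform recovery guarantee [1, Theorem 2] requires
$$P\gtrsim K^2\log G_D,\qquad N_TN_R\gtrsim K^2\log^2G_\theta .$$
We ask how far these counts can be reduced by any design.

The growth with the grid size needs care. A long CPI or a wide aperture makes an echo drift across range bins, and the analysis in [1] approximates this drift away. We show that keeping it changes the answer: for scenes with $K$ targets in total, the grid size drops out and the fractional bandwidth takes its place.

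### A. Prior Arts

In the separable model, the quadratic bound for random MIMO arrays is due to Rossi, Haimovich and Eldar [2]. Hügel, Rauhut and Strohmer [3] obtained a count linear in $K$ for one fixed scene, and left the restricted isometry property (RIP) open. For chirps, the Fourier RIP of Haviv and Regev [4] gives $O(K\log^2K\log G_D)$, and a recent preprint [5] removes one logarithm. The classical lower bound $K\log(G/K)$ [6] applies to each Kronecker factor [7], so the grid size cannot be eliminated in that model.

It is well known that bandwidth weakens grating lobes. This underlies ultrasparse wideband arrays [8], aliasing-free wideband beamforming [9] and the use of migration to resolve velocity ambiguities [10]. Recent work treats migration in large MIMO-FMCW arrays [11] and sparse wideband designs for angle imaging [12].

The closest recovery theorems come from tomography, since each chirp records one projection of the scene. Dossal, Duval and Poon [13] recover spikes from radial Fourier lines. Alberti et al. [14] recover wavelet-sparse images from a number of random projections proportional to the sparsity, up to logarithmic factors that depend on the resolution. We know of no earlier uniform and stable guarantee at near-Rayleigh spacing with $O(K)$ chirps and $O(\sqrt K)$ antennas, nor of a lower bound over all designs in terms of the fractional bandwidth.

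### B. Our contributions

Below, $K$ counts all targets in the scene, and the targets lie on the grids of Section II.

**1) Construction:** For $1<L\le3/2$ and under conditions C1–C2, we give a periodic chirp schedule and a MIMO array whose counts $P$ and $N_TN_R$ are $O(K\log^3Q)$. They recover all scenes stably (Theorem 1).

**2) Lower bound:** For $1\le L\le3/2$ and $G\ge2K$, each of these counts must be at least of order $K\log\min(Q,G/K)$, for every design and decoder with bounded noise amplification (Theorem 2). The two bounds match up to constants when $Q$ is fixed.

**3) Random chirps:** On a long CPI, the uniformly random schedule of [1] needs order $K\log K$ chirps (Theorem 3). For fixed $Q$ it is therefore suboptimal by an unbounded factor.

Section II states the model, Section III the design and Section IV the guarantees. The proofs are in the appendices.

We write $e(x)=\exp(j2\pi x)$, $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $\operatorname{avg}$ for an arithmetic mean. The root-mean-square of the entries of a vector is $\|\cdot\|_{\rm av}$, and $\hat g(\omega)=\int g(x)e(-\omega x)\,dx$. The letter $C$ denotes absolute constants and $C_L$ constants depending only on $L$.

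## II. System Model

We use the setup of [1]. The chirps have carrier $f_c$, wavelength $\lambda$, duration $T_c$, rate $\gamma$ and bandwidth $B=\gamma T_c$. They occupy distinct slots $\zeta_p\in\{0,\dots,P_{max}-1\}$, and each yields $N=f_sT_c$ samples. Transmitters and receivers lie at $A\alpha_n/2$ and $A\beta_m/2$, with $|\alpha_n+\beta_m|\le1$, and the transmitters are perfectly separated at each receiver. By [1, eq. (2)], a target contributes a multiple of
$$\underbrace{e(B\tau t/N)}_{\text{Term-I}}\ \underbrace{e(-\gamma\tau^2/2)}_{\text{Term-II}}\ \underbrace{e(f_c\tau)}_{\text{Term-III}},\qquad \tau=\tau^R+\frac{2\nu\zeta_pT_c}{c}+\frac{A(\alpha_n+\beta_m)\sin\theta}{2c},$$
to sample $t\in\{0,\dots,N-1\}$. Here $\tau^R$ is its range delay, $\nu$ its velocity and $\theta$ its angle.

The separable model replaces $\tau$ by $\tau^R$ in Terms I and II. We keep Term-I exactly. As in [1], we absorb Term-II into the target amplitude; its phase variation is smaller than that of Term-I by the factor $\tau/T_c$.

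The grids are
$$\tau^R=\frac rB,\qquad \nu=\frac{vL\lambda}{2P_{max}T_c},\qquad \sin\theta=\frac{uL\lambda}{A},$$
where $0\le r<N$, and $v$ and $u$ run over $G_D$ and $G_\theta$ consecutive integers. The value $L=1$ is the Rayleigh spacing. Put
$$Q=\frac{f_c}B,\qquad f_t=1+\frac t{NQ},\qquad x_p=\frac{L\zeta_p}{P_{max}},\qquad \xi_{n,m}=\frac{L(\alpha_n+\beta_m)}2 .$$
The $M=NPN_TN_R$ measurements are $\mathbf y=\mathbf{Dz}+\mathbf w$, where
$$(\mathbf{Dz})_{t,p,n,m}=\sum_{r,v,u}z_{r,v,u}\,e\!\left(\frac{rt}N+f_t\,(vx_p+u\xi_{n,m})\right).\tag{1}$$

Throughout, $8\le Q\le\infty$ and $1\le L\le3/2$. The case $Q=\infty$, meaning $f_t\equiv1$, is the separable model. The phase that this model neglects is of order $(G_D+G_\theta)/Q$ cycles.

Our construction uses two further conditions.

**C1.** $(1+1/Q)G_D\le P_{max}/L$. That is, the velocities are unambiguous for the fully sampled radar across the whole band.

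**C2.** $G_D,G_\theta\le NQ$. That is, the relative drift of two targets, over the CPI or over the aperture, is at most $LN$ range bins.

A design is **$(K,\kappa)$-stable** if some decoder, given $\mathbf y$ and $\sigma$, achieves $\|\hat{\mathbf z}-\mathbf z\|_2\le\kappa\sigma/\sqrt M$ for all $\sigma\ge0$, all $K$-sparse $\mathbf z$ and all $\|\mathbf w\|_2\le\sigma$. Here $\sqrt M$ is the column norm of $\mathbf D$, so $\kappa\ge1$ is the noise amplification.

## III. Sparse chirp and array design

### A. Periodic sampling

We repeat one short pattern periodically, as in multi-coset sampling [15]. Call a finite set $\Lambda\subset[0,1)$ an **$(s,R,\delta)$-pattern** if, for all $\mathbf a\in\mathbb C^R$,
$$\left|\operatorname*{avg}_{\chi\in\Lambda}\Big|\sum_{\ell=0}^{R-1}a_\ell e(\ell\chi)\Big|^2-\|\mathbf a\|_2^2\right|\le\delta\left(\|\mathbf a\|_2^2+\frac{\|\mathbf a\|_1^2}s\right).\tag{2}$$
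This property is preserved by translating $\Lambda$ modulo $1$.

**Lemma 1.** For $0<\delta\le1$ and integers $s,R\ge1$, there is an $(s,R,\delta)$-pattern $\Lambda\subset\frac1R\mathbb Z$ with $|\Lambda|\le C_\delta\,s\log^2(2s)\log(2R)$.

*Proof.* See Appendix A, which derives this from [4].

Repeating $\Lambda$ at a rate of $q$ periods per unit length creates grating lobes at the multiples of $q$. Property (2) controls the first $R$ of them. The later lobes sweep across many grid cells during one chirp, so they confuse any two targets only briefly. The next result shows that $s$ and $R$ need only be polynomial in $Q$.

**Proposition 1 (Sampling inequality).** Let $L>1$ and $Q<\infty$. There are $\delta\in(0,1]$ and $C_1$, depending only on $L$, for which the following holds.

Let $S\ge1$ be an integer, $s=\min(S,\lceil Q\rceil)$, and $q\ge2S/s$ a real number. Let $\Lambda$ be an $(s,R,\delta)$-pattern, and let $\mathcal X$ consist of the points of $(\mathbb Z+\Lambda)/q$ in a half-open interval of length $L$. Let $G\le NQ$, and assume
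$$R\ge Qs^2\qquad\text{or}\qquad qR\ge(1+1/Q)G.\tag{3}$$
Take finitely many $z_k\in\mathbb C$, arbitrary real $r_k$, and $v_k$ among $G$ consecutive integers. Define
$$F_v(t)=\sum_{k:\,v_k=v}z_ke(r_kt/N),\qquad y(t,x)=\sum_vF_v(t)e(f_tvx).$$
Then
$$\sum_v\operatorname*{avg}_t|F_v(t)|^2\le C_1\left(\operatorname*{avg}_{t,\;x\in\mathcal X}|y(t,x)|^2+\frac{\|\mathbf z\|_1^2}S\right).\tag{4}$$

*Proof.* See Appendix B.

For the design, take this $\delta$ and set
$$S=\lceil16(C_1^2+C_1)K\rceil,\quad s=\min(S,\lceil Q\rceil),\quad q_0=\frac{2S}s,\quad R_0=\lceil Q\rceil s^2 .$$

### B. Chirp schedule

Put $G_0=P_{max}/L$, so that the slots are the multiples of $1/G_0$ in $[0,L)$.

1. If $G_0\ge q_0R_0$, take $R=R_0$, $J_D=\lfloor G_0/(q_0R_0)\rfloor$ and $q=G_0/(J_DR_0)$.
2. If $q_0\le G_0<q_0R_0$, take $R=\lfloor G_0/q_0\rfloor$ and $q=G_0/R$.
3. If $G_0<q_0$, transmit in every slot.

In the first two cases, take $\Lambda$ from Lemma 1 and transmit at the points of $(\mathbb Z+\Lambda)/q$ in $[0,L)$. These points are slots because $G_0/(qR)$ is an integer. In both cases $q_0\le q\le2q_0$.

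### C. Antenna array

Let $N_T\ge1$ be arbitrary, let $J_\theta=\lceil Lq_0/N_T\rceil$, and take an $(s,R_0,\delta)$-pattern $\Lambda'$ from Lemma 1. The transmitters are uniformly spaced, and the receivers form $J_\theta$ periods of $\Lambda'$:
$$\alpha_n=\frac{2n-1-N_T}{N_T}\quad(1\le n\le N_T),\qquad \beta_{(i,\chi)}=\frac{2(i+\chi)/J_\theta-1}{N_T}\quad(0\le i<J_\theta,\ \chi\in\Lambda').$$
Put $q'=N_TJ_\theta/L\ge q_0$. The virtual positions $\xi_{n,m}$ are exactly the points of $-L/2+(\mathbb Z+\Lambda')/q'$ in $[-L/2,L/2)$, each occurring once.

## IV. Recovery guarantees

### A. Uniform recovery

**Theorem 1 (Grid-independent guarantee).** Let $1<L\le3/2$ and $8\le Q<\infty$, and assume C1–C2. Put $\mathcal L=\log^2(2\min(K,Q))\log Q$. For all $K,N_T\ge1$, the design of Section III has
$$P\le C_LK\mathcal L,\qquad N_R\le C_L\left(\frac K{N_T}+\min(K,Q)\right)\mathcal L.\tag{5}$$
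For every $\mathbf z$ and every $\|\mathbf w\|_2\le\sigma$, each minimizer $\hat{\mathbf z}$ of $\|\mathbf z'\|_1$ subject to $\|\mathbf y-\mathbf{Dz}'\|_2\le\sigma$ satisfies
$$\|\hat{\mathbf z}-\mathbf z\|_2\le C_L\frac\sigma{\sqrt M}+\frac{\|\mathbf z-\mathbf z_K\|_1}{\sqrt K},\tag{6}$$
where $\mathbf z_K$ keeps the $K$ largest entries of $\mathbf z$.

*Proof.* See Appendix C.

In particular, $N_TN_R\le C_LK\mathcal L$ whenever $N_T\le\max(1,K/Q)$. This allows $N_T=\lfloor\sqrt K\rfloor$ once $K\ge Q^2$.

**Remark 1 (Logarithmic factors).** The RIP of order $2s$ with constant $\delta/2$ implies (2), by the usual splitting of $\mathbf a$ into blocks of $s$ entries. Using the preprint [5, Theorem 1.6] in place of [4] therefore reduces $\mathcal L$ to $\log(2\min(K,Q))\log Q$.

### B. Lower bounds

**Theorem 2 (All designs and decoders).** Let $1\le L\le3/2$, $8\le Q\le\infty$ and $G_D,G_\theta\ge2K$. Every $(K,\kappa)$-stable design satisfies
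$$P\ge c_\kappa K\log\min\!\left(Q,\frac{G_D}K\right),\qquad N_TN_R\ge c_\kappa K\log\min\!\left(Q,\frac{G_\theta}K\right),\tag{7}$$
where $c_\kappa=1/(C\kappa^4\log(2\kappa))$.

*Proof.* See Appendix D.

Each bound holds however large the other count is, so antennas cannot replace chirps in uniform recovery. For $Q=\infty$, positions matter only modulo $1$. In that case (7) holds for all grid spacings and recovers the classical order $K\log(G/K)$.

**Theorem 3 (Random chirps).** For each $\kappa$ there are $c'_\kappa>0$ and $K_0$ with the following property. Let $1\le L\le3/2$, $8\le Q\le\infty$, $K\ge K_0$ and $2K\le G_D\le P_{max}$. Suppose that
$$P\le\min\left(P_{max}/2,\ c'_\kappa K\log K\right)$$
slots are drawn uniformly without replacement. Then, with probability at least $1/2$, no array makes the design $(K,\kappa)$-stable.

*Proof.* See Appendix E.

**Remark 2 (Counting targets).** In [1], $K$ counts targets per range bin. No grid-independent bound holds under that convention, even with migration. Indeed, a scene that is constant in $r$ contributes to (1) only at $t=0$, where $f_0=1$. Stability on such scenes is thus stability of the separable model, and (7) applies with $Q=\infty$.

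### C. Example: a fixed waveform

Taking $N_T=\lceil\sqrt K\rceil$ in Theorem 1, and using $N_T+N_R\ge2\sqrt{N_TN_R}$ in Theorem 2, gives the following.

**Corollary 1.** Fix $8\le Q<\infty$, $1<L\le3/2$ and $\kappa\ge C_L$. Under C1–C2 and $G_D,G_\theta\ge2K$, the least values over all $(K,\kappa)$-stable designs are
$$P=\Theta(K),\qquad N_TN_R=\Theta(K),\qquad N_T+N_R=\Theta(\sqrt K),$$
uniformly in the grid sizes. A single design attains all three orders.

Similarly, if $K$ is fixed and $G_D,G_\theta\ge KQ$, the least $P$ and $N_TN_R$ are both $\Theta(\log Q)$. These are statements about growth rates, and we have not optimized the constants. The simulations in [1] have $Q=96$ and $P_{max}=32$, so migration there stays below one range bin. Our results concern longer CPIs, wider apertures or wider bands.

## V. Summary

For on-grid scenes with $K$ targets in total, under C1–C2 and at spacings $1<L\le3/2$, both $K^2$ factors in the guarantee of [1] can be reduced to $K$ and no further. Once migration is kept, the grid logarithms can be replaced by a power of $\log(f_c/B)$. On grids of size at least $Kf_c/B$, at least one such logarithm is necessary.

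Three questions remain open:

- On those grids, the two bounds differ by a factor $\log^2(2\min(K,Q))$, or by one logarithm given [5].
- The constant in Theorem 1 grows as $L\to1$, and the exact Rayleigh spacing is not covered.
- For finite $Q$, we do not prove Theorem 2 on coarser grids, such as the angular spacing $2\lambda/A$ in the practical example of [1].

## Appendix A: Proof of Lemma 1

We use [4, Theorem 4.1], specialized to the Fourier matrix. It states the following for sufficiently large $R$ and sufficiently small $\epsilon,\eta>0$. A multiset of $O_\epsilon(\eta^{-1}\log^2(1/\eta)\log R)$ independent uniform points $\chi\in\{0,\frac1R,\dots,\frac{R-1}R\}$ satisfies
$$\left|\operatorname*{avg}_\chi\Big|\sum_\ell a_\ell e(\ell\chi)\Big|^2-\|\mathbf a\|_2^2\right|\le\epsilon\|\mathbf a\|_2^2+\eta\|\mathbf a\|_1^2\quad\text{for all }\mathbf a\in\mathbb C^R,$$
except with probability $2^{-\Omega(\log R\,\log(1/\eta))}$.

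For bounded $R$, take all $R$ points, which makes the left side of (2) zero. Otherwise we may assume that $\delta$ is small, and we take $\epsilon=\delta/2$ and $\eta=\delta/(2s)$. The failure probability is then at most $\eta$.

Let $\Delta$ be the least constant for which the multiset satisfies (2). Always $\Delta\le s$, so $\mathbb E\Delta\le\delta/2+s\eta=\delta$. Now condition on the set $\Lambda$ of distinct points drawn. By symmetry, the conditional mean of the empirical measure is uniform on $\Lambda$. Since $\Delta$ is convex in this measure, Jensen's inequality shows that some realization of $\Lambda$ satisfies (2). ∎

## Appendix B: Proof of Proposition 1

### A. Preliminaries

Translating $x$ translates $\Lambda$, shifts the real numbers $r_k$ and changes the phases of the $z_k$. It leaves $|F_v(t)|$ unchanged. We may therefore center the interval at $0$.

We use Ingham's device [16] of comparing two band-limited windows. Let $\hat\psi_0=\cos\pi\omega$ and $\hat\psi_1=\sin\pi\omega$ on $[-\frac12,\frac12]$, both zero elsewhere. Then
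$$\psi_0(x)=\frac{2\cos\pi x}{\pi(1-4x^2)},\qquad\psi_1(x)=2jx\,\psi_0(x),\qquad|\psi_0|\le\frac2\pi .$$
Let $\psi$ be either window and put $w=|\psi|^2$. Then $w$ is even, $\int w=\frac12$ and $w(x)\le C/(1+x^2)$. Also $\hat w$ is continuous, bounded by $\frac12$, and zero for $|\omega|\ge1$. These facts justify both uses of Poisson summation below.

Let $E$ be the left side of (4), and put
$$T=\frac1{q|\Lambda|}\sum_{x\in(\mathbb Z+\Lambda)/q}w(x)\operatorname*{avg}_t|y(t,x)|^2 .$$
We shall prove that, for an absolute constant $C_0\ge1$ and every $\delta\le1$,
$$|T-E/2|\le C_0\left(\delta E+\|\mathbf z\|_1^2/S\right).\tag{8}$$

Since $q\ge2$, the *lobes* $(\ell q-1,\ell q+1)$, $\ell\in\mathbb Z$, are disjoint. For $1\le d\le NQ$, the numbers $f_td$ advance in steps of $\eta=d/(NQ)\le1$. Hence
$$f_td\text{ lies in a given lobe for at most }3NQ/d\text{ values of }t.\tag{9}$$

### B. Proof of the proposition

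**Step 1: a short interval of velocities.** Suppose that the $v_k$ lie among $V$ consecutive integers, with $(1+1/Q)V\le qR$. Fix $t$. The Fourier transform of $\psi(x)y(t,x)$ is
$$X(\omega)=\sum_vF_v(t)\hat\psi(\omega-f_tv).$$
It is supported in some interval $[\omega_0,\omega_0+qR]$. Because $f_t\ge1$, its summands have essentially disjoint supports, so $\|X\|_2^2=\frac12\sum_v|F_v(t)|^2$.

At $x=(i+\chi)/q$ we have
$$\psi(x)y(t,x)=\int_{\omega_0}^{\omega_0+q}e(\omega x)\sum_{\ell=0}^{R-1}X(\omega+\ell q)e(\ell\chi)\,d\omega .$$
Parseval's identity in $i$ gives
$$\frac1q\sum_{i\in\mathbb Z}\big(w|y|^2\big)\Big(\frac{i+\chi}q\Big)=\int_{\omega_0}^{\omega_0+q}\Big|\sum_\ell X(\omega+\ell q)e(\ell\chi)\Big|^2d\omega.\tag{10}$$
Average over $\chi$, apply (2) at each $\omega$, and average over $t$. This gives
$$|T-E/2|\le\delta\left(\frac E2+\frac Us\right),\qquad U=\operatorname*{avg}_t\int_{\omega_0}^{\omega_0+q}\Big(\sum_\ell|X(\omega+\ell q)|\Big)^2d\omega.\tag{11}$$

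The last integral equals $\sum_{\ell\in\mathbb Z}\int_{\mathbb R}|X(\omega)||X(\omega+\ell q)|\,d\omega$. Expanding $X$ and using Cauchy–Schwarz yields
$$U\le\frac12\operatorname*{avg}_t\sum_{v,v'}|F_v(t)||F_{v'}(t)|\;\mathbb 1\big[f_t(v-v')\text{ lies in a lobe}\big].\tag{12}$$
If $s=S$, the bound $U\le\frac12\|\mathbf z\|_1^2$ already proves (8). Otherwise $s\ge Q$, and we split the pairs according to $d=|v-v'|$.

- *Pairs with $d\le qQ$.* At most $2Q+5\le3Q$ lobes are involved. For fixed $t$ and $v$, each lobe admits at most two values of $v'$. Using $|F_v||F_{v'}|\le\frac12(|F_v|^2+|F_{v'}|^2)$, these pairs contribute at most $3QE$ to (12).
- *Pairs with $d>qQ$.* As $t$ varies, $f_td$ meets at most $d/(qQ)+2\le3d/(qQ)$ lobes. By (9), the indicator equals $1$ for at most a fraction $9/q$ of all $t$. Since $\sum_v\max_t|F_v(t)|\le\|\mathbf z\|_1$, these pairs contribute at most $9\|\mathbf z\|_1^2/(2q)$.

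As $qs\ge2S$, we obtain $U/s\le3E+3\|\mathbf z\|_1^2/S$, and (8) follows. This settles (8) under the second alternative in (3). In Steps 2 and 3 we assume $R\ge Qs^2$.

**Step 2: the correlation of two targets.** Let $\Gamma(\ell)=\operatorname{avg}_{\chi}e(\ell\chi)$. Poisson summation in $x$ gives
$$T=\sum_{k,k'}z_kz_{k'}^*\,\Phi(r_k-r_{k'},v_k-v_{k'}),\qquad\Phi(\rho,d)=\operatorname*{avg}_t\,e(\rho t/N)\sum_{\ell\in\mathbb Z}\Gamma(\ell)\hat w(f_td-\ell q).$$
We claim that, for real $\rho$ and $1\le|d|\le NQ$,
$$|\Phi(\rho,d)|\le C\left(\frac1{qs}+\frac{Qs}{|d|}\right).\tag{13}$$

By conjugation, assume $d>0$. Let $\mathcal I$ index the lobes contained in $[d,d+d/Q]$. It is an interval of at most $d/(qQ)+1$ integers. At most two other lobes contribute, and by (9) their total contribution is at most $3Q/d$.

For $\ell\in\mathcal I$, the sum over $t$ extends to all of $\mathbb Z$ without changing its value. Put $b_i=(\rho/N-i)/\eta$. Poisson summation in $t$ gives
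$$\frac1N\sum_{t\in\mathbb Z}e(\rho t/N)\,\hat w(d+\eta t-\ell q)=\frac Qd\sum_{i\in\mathbb Z}w(b_i)\,e\big(b_i(\ell q-d)\big).$$
The $b_i$ are at least $1$ apart, so $\sum_iw(b_i)\le C$. The lobes in $\mathcal I$ therefore contribute at most
$$\frac{CQ}d\,\sup_{\vartheta}\Big|\sum_{\ell\in\mathcal I}\Gamma(\ell)e(\ell\vartheta)\Big|.\tag{14}$$

To bound this, apply (2) with $a_\ell=e(\ell\vartheta)$ for $0\le\ell<s$ and $a_\ell=0$ otherwise. We get
$$\operatorname*{avg}_\chi\Big|\sum_{\ell=0}^{s-1}e(\ell(\chi+\vartheta))\Big|^2\le3s .$$
When $\langle\chi+\vartheta\rangle\le1/(2s)$, the inner sum has modulus at least $2s/\pi$. Hence at most a fraction $8/s$ of the $\chi$ are of this kind. For every other $\chi$, the geometric sum $\sum_{\ell\in\mathcal I}e(\ell(\chi+\vartheta))$ has modulus at most $s$. The supremum in (14) is thus at most $8|\mathcal I|/s+s$, which proves (13).

**Step 3: all velocities.** Let $V=\lfloor qR/2\rfloor\ge qR/4$. Partition $\mathbb Z$ into intervals of $V$ integers, with a uniformly random offset. Step 1 applies to each interval. The values of $E$ for the intervals add up to $E$, and their squared $l_1$ norms add up to at most $\|\mathbf z\|_1^2$. So the part of $T$ coming from pairs in a common interval satisfies (8), for every offset.

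A pair at distance $d$ is separated with probability $\min(1,d/V)$. By (13), the expected contribution of the separated pairs has modulus at most
$$C\left(\frac1{qs}+\frac{Qs}V\right)\|\mathbf z\|_1^2\le\frac{5C}{qs}\|\mathbf z\|_1^2\le\frac{5C}{2S}\|\mathbf z\|_1^2 .$$
Taking expectations proves (8).

**Step 4: removing the windows.** The weight
$$L^2|\psi_0|^2-|\psi_1|^2=(L^2-4x^2)|\psi_0|^2$$
is at most $1$ everywhere and is nonpositive for $|x|\ge L/2$. Also $|\mathcal X|\le(qL+1)|\Lambda|\le2q|\Lambda|$. Writing $T_0$ and $T_1$ for the two values of $T$, we obtain from (8)
$$2\operatorname*{avg}_{t,\;x\in\mathcal X}|y|^2\ge L^2T_0-T_1\ge(L-1)E-4C_0\left(\delta E+\frac{\|\mathbf z\|_1^2}S\right).$$
The choices $\delta=(L-1)/(8C_0)$ and $C_1=1/\delta$ give (4). ∎

## Appendix C: Proof of Theorem 1

**Counts.** Both patterns have at most $C_Ls\mathcal L$ points, and $s\le C_L\min(K,Q)$. In cases 1 and 2 of the schedule, $P\le2q|\Lambda|\le8S|\Lambda|/s$. In case 3, $P<2q_0\le4S$. Finally,
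$$N_R=J_\theta|\Lambda'|\le\left(\frac{3S}{sN_T}+1\right)|\Lambda'| .$$
This proves (5).

**The sampling inequality holds on both axes.** Condition C2 gives $G\le NQ$. The array and case 1 of the schedule satisfy the first alternative in (3). Case 2 satisfies the second, by C1.

In case 3 we have $\Lambda=\{0\}$, $R=1$ and $q=G_0$. By C1, identity (10) applies and gives $T=E/2$ exactly. Since $|\mathcal X|=Lq\le2q$, Step 4 again yields (4).

**Combining the axes.** For an arbitrary $\mathbf h$, let $\mathbf h_v$ be its slice at velocity index $v$, and put
$$F_v(t,\xi)=\sum_{r,u}h_{r,v,u}\,e(rt/N+f_tu\xi).$$
For fixed $\xi$, this is a sum of exponentials in $t$ with real range parameters $r+u\xi/Q$ and coefficients of modulus $|h_{r,v,u}|$. Apply (4) to the chirps for each $\xi=\xi_{n,m}$, and average over the channels:
$$\sum_v\operatorname*{avg}_{t,\xi}|F_v(t,\xi)|^2\le C_1\left(\|\mathbf{Dh}\|_{\rm av}^2+\|\mathbf h\|_1^2/S\right).$$
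Next apply (4) to the array, for each $v$. The functions $e(rt/N)$, $0\le r<N$, are orthonormal, so
$$\|\mathbf h_v\|_2^2\le C_1\Big(\operatorname*{avg}_{t,\xi}|F_v(t,\xi)|^2+\|\mathbf h_v\|_1^2/S\Big).$$
Summing over $v$ and using the choice of $S$ gives
$$\|\mathbf h\|_2^2\le C_1^2\|\mathbf{Dh}\|_{\rm av}^2+\frac{\|\mathbf h\|_1^2}{16K}.\tag{15}$$

**Recovery.** Let $\mathbf h=\hat{\mathbf z}-\mathbf z$. Feasibility gives $\|\mathbf{Dh}\|_{\rm av}\le2\sigma/\sqrt M$. From $\|\hat{\mathbf z}\|_1\le\|\mathbf z\|_1$ and the triangle inequality,
$$\|\mathbf h\|_1\le2\sqrt K\|\mathbf h\|_2+2\|\mathbf z-\mathbf z_K\|_1 .$$
Taking square roots in (15) now gives
$$\|\mathbf h\|_2\le\frac{2C_1\sigma}{\sqrt M}+\frac{\|\mathbf h\|_2}2+\frac{\|\mathbf z-\mathbf z_K\|_1}{2\sqrt K},$$
which is (6). ∎

## Appendix D: Proof of Theorem 2

We bound $P$ using scenes at a single angle. The only property of the $x_p$ that we use is that they lie in an interval of length at most $3/2$ containing $0$. The $\xi_{n,m}$ have this property too, so the same argument at a single velocity bounds $N_TN_R$.

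The idea is to let all targets cross in range at one instant $x_*$. Their joint echo is then concentrated near $x_*$, where migration has not yet separated them.

### A. Preliminaries

Let $\mathbf z,\mathbf z'$ be $K$-sparse and $\mathbf h=\mathbf z-\mathbf z'$. The observation $\mathbf D(\mathbf z+\mathbf z')/2$ is consistent with both scenes at noise level $\|\mathbf{Dh}\|_2/2$. Stability therefore implies
$$\|\mathbf h\|_2\le\kappa\|\mathbf{Dh}\|_{\rm av}\qquad\text{for all $2K$-sparse }\mathbf h.\tag{16}$$

We extend this to all $\mathbf h$ by Maurey's sampling argument, as in [17]. Let $\tilde{\mathbf h}$ be the mean of $K$ independent vectors, each equal to $\|\mathbf h\|_1\operatorname{sgn}(h_i)\mathbf e_i$ with probability $|h_i|/\|\mathbf h\|_1$. Then $\mathbb E\|\tilde{\mathbf h}\|_2^2\ge\|\mathbf h\|_2^2$ and $\mathbb E\|\mathbf D\tilde{\mathbf h}\|_{\rm av}^2\le\|\mathbf{Dh}\|_{\rm av}^2+\|\mathbf h\|_1^2/K$. Hence
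$$\|\mathbf h\|_2^2\le\kappa^2\left(\|\mathbf{Dh}\|_{\rm av}^2+\|\mathbf h\|_1^2/K\right).\tag{17}$$

To place the crossing targets on the range grid, we use the taper $\mu_t=\sin\frac{\pi(t+1)}{N+1}$, $0\le t<N$. It has $\operatorname{avg}_t\mu_t^2\ge\frac12$. Extended by zero, its second differences have absolute sum at most $17/N$. Summing by parts twice, for real $\rho$ the coefficient of $e(rt/N)$ in $\mu_te(\rho t/N)$ has modulus at most
$$\min\left(1,\ \frac{17}{16\operatorname{dist}(\rho-r,N\mathbb Z)^2}\right).$$
These moduli sum over $0\le r<N$ to at most $7$.

Given coefficients $b_v$ and a real $x_*$, define $\mathbf h$ at one angle by
$$\sum_rh_{r,v}\,e(rt/N)=\mu_t\,b_v\,e(-f_tvx_*).$$
Since $f_t$ is affine in $t$, we have $\|\mathbf h\|_1\le7\|\mathbf b\|_1$ and $\|\mathbf h\|_2^2\ge\frac12\|\mathbf b\|_2^2$. With $d_p=x_p-x_*$, inequality (17) gives
$$\frac{\|\mathbf b\|_2^2}2\le\kappa^2\left(\operatorname*{avg}_{t,p}\Big|\sum_vb_ve(f_tvd_p)\Big|^2+\frac{49\|\mathbf b\|_1^2}K\right).\tag{18}$$

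### B. Proof of the theorem

Put $J=\lfloor K/(400\kappa^2)\rfloor$ and $H=\lceil10^5\kappa^2\rceil$.

**Case $J\ge1$.** For an integer $1\le i\le G_D/K$, let $\mathbf b$ equal $J^{-1/2}$ on the first $J$ velocities and $-J^{-1/2}$ on their translate by $iJ$. This fits in the grid because $(i+1)J\le iK\le G_D$. We have $\|\mathbf b\|_2^2=2$ and $\|\mathbf b\|_1^2=4J$.

Let $x_*$ lie in the *central interval*, meaning within $1/20$ of the midpoint of the interval containing the $x_p$. Then $|f_td_p|\le\frac98\cdot\frac45=\frac9{10}$, so $\langle f_td_p\rangle\ge|d_p|/9$. Consequently
$$\frac1J\Big|\sum_{v=0}^{J-1}e(f_tvd_p)\Big|^2\le g(d_p),\qquad g(d)=\min\left(J,\frac{81}{4Jd^2}\right).$$
Since $196\kappa^2J/K<\frac12$, inequality (18) implies
$$\operatorname*{avg}_{t,p}\,g(d_p)\,|1-e(iJf_td_p)|^2\ge\frac1{2\kappa^2}.\tag{19}$$

Call $p$ *near* if $|d_p|\le H/J$, and let $P_*$ be the number of near $p$. We have $\int g=18$ and $\int_{|d|>H/J}g\le81/(2H)$. Choose $x_*$ uniformly in the central interval, so that its density is $10$. Applying Markov's inequality with factor $4$ three times shows that some $x_*$ satisfies
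$$\operatorname*{avg}_pg(d_p)\le720,\qquad\frac1P\sum_{p\text{ not near}}g(d_p)\le\frac{1620}H,\qquad P_*\le\frac{80HP}J .$$
The chirps that are not near contribute at most $6480/H<1/(2\kappa^2)$ to (19). Taking $i=1$ shows that $P_*\ge1$.

Suppose that $H^{P_*}\le\min(Q/H^2,G_D/K)$. Dirichlet's simultaneous approximation theorem gives $1\le i\le H^{P_*}$ with $\langle iJd_p\rangle\le1/H$ for all near $p$. For these $p$ we also have $|iJ(f_t-1)d_p|\le iH/Q\le1/H$. The left side of (19) is then at most
$$720\left(\frac{4\pi}H\right)^2+\frac{6480}H<\frac1{2\kappa^2},$$
a contradiction. Thus $H^{3P_*}\ge H^{P_*+2}>\min(Q,G_D/K)$, and
$$P\ge\frac{JP_*}{80H}\ge\frac{J\log\min(Q,G_D/K)}{240H\log H}.$$
Since $J\ge K/(800\kappa^2)$, this is (7).

**Case $J=0$.** Suppose that $H^P\le\min(Q/H^2,G_D/2)$. Dirichlet's theorem gives $1\le i\le H^P$ with $\langle ix_p\rangle\le1/H$ for all $p$, and hence $\langle if_tx_p\rangle\le2/H$ for all $t$. Take two targets of amplitudes $\pm1$ in one range bin, with velocity indices differing by $i$. Then (16) gives $\sqrt2\le4\pi\kappa/H$, which is false. So $3P\log H\ge\log\min(Q,G_D)$. Since $K<400\kappa^2$, this again gives (7). ∎

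## Appendix E: Proof of Theorem 3

This is a coupon-collector argument. Keep $J$, $H$ and $g$ from Appendix D, and let $K$ be large in terms of $\kappa$. By (19) with $i=1$, stability fails for every array if some $x_*$ in the central interval has
$$\operatorname*{avg}_pg(x_p-x_*)<\frac1{8\kappa^2}.\tag{20}$$

Place $\lfloor J/(20H)\rfloor$ disjoint half-open cells of length $2H/J$ in the central interval. Each contains at most $3HP_{max}/J$ slots. Since $P\le P_{max}/2$, a given cell contains no chirp with probability at least
$$(1-6H/J)^P\ge\exp(-12HP/J)\ge K^{-1/2},$$
provided that $c'_\kappa$ is small enough.

Let $Z$ count the empty cells. Then $\mathbb EZ\ge16$ for large $K$. Conditioning on one cell being empty can only lower the probability that another is empty, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $Z>\mathbb EZ/2$ with probability at least $3/4$.

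Given that a cell is empty, each slot outside it is chosen with probability at most $2P/P_{max}$. Take $x_*$ to be the center of that cell. The conditional mean of the left side of (20) is at most
$$\frac4{P_{max}}\left(g(H/J)+\frac{P_{max}}L\int_{H/J}^\infty g\right)\le\frac{162}H .$$
So (20) fails at that center with conditional probability at most $1296\kappa^2/H\le1/8$.

The number $Z'$ of empty cells at whose center (20) fails therefore has mean at most $\mathbb EZ/8$. By Markov's inequality, $Z'<\mathbb EZ/2$ with probability at least $3/4$. Hence $Z>Z'$ with probability at least $1/2$, and then some center satisfies (20). ∎
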